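\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\top}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Kt}{\widetilde K}
\newcommand{\Mt}{\widetilde M}
\newcommand{\qt}{\widetilde q}
\newcommand{\xs}{x^{\#}}
\newcommand{\ps}{p^{\#}}
\DeclareMathOperator{\AVI}{AVI}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}

\title{Reducing Affine Variational Inequalities to the Optimal Dimension\\ by Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
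We give a randomized method that reduces an affine variational inequality (AVI) with an arbitrary matrix $M$, over a polytope with $\eta$ vertices and diameter $D$, to an AVI of dimension $O(\epsilon^{-1}\ln(2+\epsilon\eta)+\ln(1/\delta))$. One linear program turns any solution of the smaller AVI into a feasible point of the original one. With probability $1-\delta$ its error is at most $\epsilon\norm{M}D^2$, for all affine maps simultaneously. The earlier theorem of Prabhakar and Kulkarni needs dimension of order $\epsilon^{-2}\ln(\eta/\delta)$, and its error bound grows with the ambient dimension. The dependence on $\epsilon$ is also better than can be had by preserving all inner products, as in the Johnson--Lindenstrauss lemma. Using the Borsuk--Ulam theorem, we show that our dimension is optimal up to a constant factor among all reductions that depend continuously on the data, whenever it is smaller than the trivial bounds. Under standard complexity hypotheses it is also nearly optimal among polynomial-time reductions that accept inexact solutions.
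\end{abstract}

\section{Introduction}

Equilibrium models built from large data sets often have more variables than a general purpose solver can handle. Without monotonicity, the known worst-case running times are exponential in the dimension. If an approximate answer is acceptable, it is therefore natural to ask how many dimensions the problem really has.

We study this question for affine variational inequalities. Given a nonempty polytope $K\subseteq\Real^n$, a matrix $M\in\Real^{n\times n}$ and a vector $q\in\Real^n$, write $F(x)=Mx+q$ and consider
\[
\boxed{\ \AVI(K,M,q)\qquad \text{Find } x\in K \text{ with } (y-x)\tr F(x)\ge 0 \text{ for all } y\in K.\ }
\]
The error of a point $x\in K$ is measured by
\[
\gap(x):=\max_{y\in K}\,(x-y)\tr F(x),
\]
which is nonnegative and vanishes exactly at the solutions.

Prabhakar and Kulkarni \cite{PK} proposed to project the AVI on a random $k$-dimensional subspace, solve it there, and map the solution back. Let $K$ have $\eta$ vertices and diameter $D$, and put $B=\max_{x\in K}\norm{x}$ and $B'=\max_{x\in K}\norm{x}_1$. Their main theorem \cite[Theorem 1]{PK} takes $k$ of order $\epsilon^{-2}\ln(\eta/\delta)$. It states that, with probability $1-\delta$, a \emph{deterministic} preimage $x_o\in K$ of the lower-dimensional solution satisfies
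\begin{equation}\label{eq:PK}
\gap(x_o)\le \frac nk\norm{M}B+\epsilon D\norm{q}+\epsilon D\norm{M}B,
\end{equation}
and that the output is, with high probability, within $O(B'\sqrt{\ln n/k})$ of $x_o$. The first term of \eqref{eq:PK} cannot be made small with $k\le n$. Moreover, a deterministic preimage need not exist.\footnote{Take $K=\conv\{\pm e_1\}$, $M=0$, $q=e_2$ and $k<n$. Each endpoint of the projected segment is the unique lower-dimensional solution with probability $1/2$.}

Our main result, Theorem~\ref{thm:main}, keeps the random subspace and changes the problem that is posed on it. Put
\[
\kappa:=\frac{\ln(2+\epsilon\eta)}{\epsilon}.
\]
We construct an AVI over a polytope of dimension $O(\kappa+\ln(1/\delta))$. From any of its solutions, one linear program produces a point $\xs\in K$ with
\[
\gap(\xs)\le\epsilon\mu D^2 .
\]
Here $\mu$ is any positive number for which $M+\mu I$ is positive semidefinite, for instance $\norm{M}$ if $M\neq0$. This bound applies to the point that is actually computed, and it involves neither $n$ nor $q$. A single random draw serves all $M$ and $q$. Our second result, Theorem~\ref{thm:lower}, shows that the best worst-case dimension of any continuous reduction, linear or not, is $\Theta(\min\{n,\eta,\kappa\})$.

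The reason for the gain from $\epsilon^{-2}$ to $\epsilon^{-1}$ is that we never ask the projection to preserve inner products. We use it only to certify that two points of $K$ are close. The smaller AVI is designed so that the gap is bounded by the \emph{square} of the distance between two such points. A distance of order $\sqrt\epsilon$ is then enough.

The rest of this section gives the background and states the problem. Section~\ref{sec:random} collects the facts about random projections that we use. Section~\ref{sec:algorithm} contains the algorithm and the main theorem, which is proved in Section~\ref{sec:correct}. Section~\ref{sec:remarks} has remarks on the algorithm, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\subsection{Background}

For a nonempty compact convex set $K$ and a continuous map $F$, the problem $\VI(K,F)$ is defined by the same inequality as above. Its solutions are the fixed points of $x\mapsto\Pi_K(x-F(x))$, where $\Pi_K$ is the Euclidean projection, and at least one exists \cite{FP}. Finding approximate solutions is PPAD-hard already for affine maps on the cube or the $\ell_1$ ball; see \cite{APY} and the references there.

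Since \cite{PK}, random projections have been analyzed for constrained least squares \cite{PW}, linear programs \cite{VPL,DX} and quadratic programs \cite{DLPV,FPT}. These analyses compare objective values, which a general AVI does not have. We know of no later improvement of the theorem of \cite{PK} itself.

The strongest benchmark that we can draw from existing techniques is the approximate rank method of Alon, Lee, Shraibman and Vempala \cite{ALSV}. Let $v_i$ be the vertices of $K$. The Johnson--Lindenstrauss lemma \cite{JL} approximates the matrix $(v_i\tr F(v_j))_{ij}$ entrywise by one of rank $O(\epsilon^{-2}\ln\eta)$. The exponent of $\epsilon$ cannot be improved in this way. For $\eta^{-1/2}\le\epsilon<1/4$, an entrywise $\epsilon$-approximation of the $\eta\times\eta$ identity has rank $\Omega(\epsilon^{-2}\ln\eta/\ln(1/\epsilon))$ \cite{Alon}; see \cite{LN,Jain} for the sharp form of the lemma itself.

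Several of our tools are borrowed. The estimate in Section~\ref{sec:random} is known \cite{CP,Gordon,GLMP}, and we derive it only to have explicit constants. The polyhedral approximation of a square is the folding construction of Ben-Tal and Nemirovski \cite{BN}, in a form close to that of Yarotsky \cite{Yar}. Requiring continuity and then applying the Borsuk--Ulam theorem is the method of nonlinear widths of DeVore, Howard and Micchelli \cite{DHM}. The contributions of this paper are the lower-dimensional AVI, its quadratic error bound, and the matching lower bound.

\subsection{Problem definition}\label{sec:def}

We adopt the requirements of \cite{PK}. The reduced problem must again be an AVI over a polytope, and solving it must be the only hard step. Every other step must be linear algebra or convex programming. Approximate and probabilistic guarantees are allowed.

Throughout, $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm, and the following conventions hold.
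\begin{enumerate}
\item $K=\{x\mid Ax\le b\}$ with $A\in\Real^{m\times n}$, and $0\in K$. The latter is arranged by a translation, which changes $q$ but neither $M$ nor the gap.
\item $K\subseteq\conv V$ for some set $V$ of $\eta$ points with diameter at most $D>0$. The main case is $V=\ext(K)$, the set of vertices. The algorithm uses the numbers $\eta$ and $D$, but not the set $V$.
\item $L\ge\mu>0$ satisfy $L\ge\norm{M}$ and $x\tr(M+\mu I)x\ge0$ for all $x$. The choice $\mu=L$ is always allowed.
\end{enumerate}

\section{Random Projections}\label{sec:random}

\subsection{The random matrix}

Let $R\in\Real^{n\times k}$ have independent $N(0,1)$ entries. The projection of $x$ is $R\tr x$. For $k\le n$ the columns of $R$ span a uniformly random subspace, as in \cite{PK}; we do not need to orthonormalize them. The Gaussian width of a bounded set $U\subseteq\Real^n$ is $w(U)=\E\sup_{u\in U}G\tr u$, where $G\sim N(0,I_n)$. We use Gordon's theorem in its usual tail form.

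\begin{lemma}[\cite{Gordon}]\label{lem:gordon}
Let $U$ be a nonempty closed subset of the unit sphere and let $t\ge0$. With probability at least $1-e^{-t^2/2}$,
\[
\min_{u\in U}\norm{R\tr u}\ge\sqrt{k-1}-w(U)-t .
\]
\end{lemma}

\subsection{Points with close projections are close}

The next lemma is Maurey's sampling argument \cite{Pisier}.

\begin{lemma}\label{lem:maurey}
Let $V_s$ be the set of averages of $s$ points of $V$, with repetition allowed. Then $|V_s|\le(e+e\eta/s)^s$. Every $x\in K$ is the mean of a random $X\in V_s$ with $\E\norm{X-x}^2\le D^2/(2s)$.
\end{lemma}

\begin{proof}
We have $|V_s|\le\binom{\eta+s-1}{s}\le(e(\eta+s)/s)^s$. Write $x$ as the mean of a random $v\in V$. If $v'$ is an independent copy, then $\E\norm{v-x}^2=\frac12\E\norm{v-v'}^2\le D^2/2$. Let $X$ be the average of $s$ independent copies.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $s\ge1$ be an integer, $r=D/\sqrt s$, $\delta\in(0,1)$ and
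\begin{equation}\label{eq:k}
k\ge 24\,s\ln(e+e\eta/s)+6\ln(1/\delta)+4 .
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:embed}
\norm{x-y}\le\max\{r,\ \norm{R\tr(x-y)}\}\qquad\forall x,y\in K .
\end{equation}
\end{lemma}

\begin{proof}
Let $U=\{u/r\mid u\in K-K,\ \norm{u}=r\}$. The set $K-K$ is convex and contains $0$, so $u/\norm{u}\in U$ whenever $u\in K-K$ and $\norm{u}\ge r$. Thus \eqref{eq:embed} holds if $U$ is empty or if $\min_{u\in U}\norm{R\tr u}\ge1$.

Suppose $U\ne\emptyset$. We bound its width by sampling, as in \cite{Bellec}. Let $W$ consist of the normalized nonzero elements of $V_s-V_s$. This set is symmetric and $|W|\le|V_s|^2$. For $x,y\in K$ with $\norm{x-y}=r$, take independent $X,Y$ from Lemma~\ref{lem:maurey}. Then $\E\norm{X-Y}^2\le r^2+D^2/s=2r^2$. Hence, for every fixed $G\in\Real^n$,
\[
G\tr(x-y)=\E\,G\tr(X-Y)\le\E\norm{X-Y}\,\max_{u\in W}G\tr u\le\sqrt2\,r\max_{u\in W}G\tr u .
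\]
The standard bound $w(W)\le\sqrt{2\ln|W|}$ now gives $w(U)^2\le8s\ln(e+e\eta/s)$. With $t^2=2\ln(1/\delta)$, condition \eqref{eq:k} yields
\[
k-1\ge3\bigl(w(U)^2+t^2+1\bigr)\ge(w(U)+t+1)^2,
\]
and Lemma~\ref{lem:gordon} completes the proof.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

To keep the reduced feasible set polyhedral, we need a piecewise linear substitute for the square. Given $\rho>0$ and an integer $J\ge1$, put $\rho_j=2^{-j}\rho$. For $|\sigma_0|\le\rho$ define
\begin{equation}\label{eq:phi}
\varphi(\sigma_0):=\min\Bigl\{\sum_{j=0}^{J-1}\bigl(\rho_ju_j-\rho_{j+1}^2\bigr)\ \Bigm|\ |\sigma_j|\le u_j\le\rho_j,\ \ \sigma_{j+1}=u_j-\rho_{j+1}\ \ (0\le j<J)\Bigr\}.
\end{equation}
We call our method Algorithm B, to distinguish it from Algorithm A of \cite{PK}.

\subsection*{Algorithm B}
\begin{enumerate}
\item \textbf{Input:} $\AVI(K,M,q)$, the numbers $\eta,D,L,\mu$ of Section~\ref{sec:def}, and $\epsilon,\delta\in(0,1)$.
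\item Set
\[
s=\lceil4/\epsilon\rceil,\quad r=D/\sqrt s,\quad \Lambda=4\mu D^2/r,\quad \rho=2\sqrt L\,D,\quad J=\lceil\log_4(8nsL/\mu)\rceil .
\]
\item Choose $k$ satisfying \eqref{eq:k} and draw the Gaussian matrix $R\in\Real^{n\times k}$.
\item Let $S$ be the positive semidefinite square root of $\frac12(M+M\tr)+\mu I$, and let $Q=[-\Lambda,\Lambda]^k$. For $x,p,y\in K$ and $a\in Q$ define
\begin{align*}
\psi(x,p)&=q\tr x+\sum_{i=1}^n\Bigl[\varphi\bigl((Sx)_i\bigr)+\varphi\bigl(\sqrt\mu\,(x_i-2p_i)\bigr)\Bigr],\\
H(a,y)&=\max_{x,p\in K}\bigl[y\tr F(x)+a\tr R\tr p-\psi(x,p)\bigr].
\end{align*}
\item Put $\bar t=D(LD+\norm{q})+\mu r^2+\Lambda\sqrt k\,\norm{R}D$. Form $\AVI(\Kt,\Mt,\qt)$ in $\Real^k\times\Real^k\times\Real$, where
\[
\Kt=\{(a,R\tr y,t)\mid a\in Q,\ y\in K,\ H(a,y)\le t\le\bar t\,\},
\]
\[
\Mt(a,z,t)=(-z,0,0),\qquad \qt=(0,0,1).
\]
\item\label{step:solve} Find a solution $(a_*,z_*,t_*)$ of $\AVI(\Kt,\Mt,\qt)$. Any point of $\Kt$ whose gap in this AVI is at most $\mu r^2$ may be used instead.
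\item\label{step:recover} Find a minimizer $(\xs,\ps)$ over $K\times K$ of
\[
\Psi(x,p)=\psi(x,p)-\min_{y\in K}y\tr F(x)+\Lambda\norm{R\tr p-z_*}_1 .
\]
\item \textbf{Output:} $\xs$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, let $K$ be as in Section~\ref{sec:def}, and let $k$ satisfy \eqref{eq:k} with $s=\lceil4/\epsilon\rceil$. The least such $k$ is
\[
O\Bigl(\frac{\ln(2+\epsilon\eta)}{\epsilon}+\ln\frac1\delta\Bigr).
\]
The set $\Kt\subseteq\Real^{2k+1}$ is a nonempty polytope. It is the projection of an explicit linear system with $O(m+nJ+k)$ variables and constraints, and Step~\ref{step:recover} is a linear program of the same size.

With probability at least $1-\delta$, the following hold simultaneously for all $M,q$, all admissible $L,\mu$, and all choices made in Steps~\ref{step:solve} and~\ref{step:recover}.
\begin{enumerate}
\item The output $\xs\in K$ satisfies
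\[
(y-\xs)\tr(M\xs+q)\ge-\epsilon\mu D^2\qquad\forall y\in K .
\]
\item Every $x_o\in K$ with $R\tr x_o=z_*$ satisfies $\norm{x_o-\xs}\le\frac54\sqrt\epsilon\,D$.
\end{enumerate}
\end{theorem}

The two claims correspond to the two parts of \cite[Theorem 1]{PK}. The first concerns the output itself. If one spends the dimension $O(\epsilon^{-2}\ln(\eta/\delta))$ used there, it gives error $\epsilon^2\mu D^2$ in place of \eqref{eq:PK}; recall that the diameter of $K$ is at most $2B$. The second covers every preimage, including those that depend on $R$.

\section{Correctness of the Algorithm}\label{sec:correct}

We first show that $\psi$ approximates a convex quadratic and that the reduced problem is an AVI. We then interpret its solutions through a minimax problem and deduce the error bound. Randomness enters only in the last step.

\subsection{Problem reformulation}

Define
\[
g(x,p):=2\mu\bigl(\norm{x-p}^2+\norm{p}^2\bigr).
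\]

\begin{lemma}\label{lem:psi}
The function $\psi$ is convex, piecewise linear and continuous on $K\times K$, and
\begin{equation}\label{eq:psi}
x\tr F(x)+g(x,p)-\mu r^2\le\psi(x,p)\le x\tr F(x)+g(x,p).
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{eq:phi}, the inequalities $0\le u_j\le\rho_j$ imply $|\sigma_{j+1}|\le\rho_{j+1}$. So the successive choices $u_j=|\sigma_j|$ are feasible. Being the value of a feasible and bounded linear program with $\sigma_0$ on the right-hand side, $\varphi$ is convex, piecewise linear and continuous on $[-\rho,\rho]$.

The $j$th term of the objective equals $u_j^2-\sigma_{j+1}^2$. This is at least $\sigma_j^2-\sigma_{j+1}^2$, with equality if $u_j=|\sigma_j|$. Summing over $j$ and using $|\sigma_J|\le\rho_J$, we obtain
\begin{equation}\label{eq:square}
\sigma_0^2-4^{-J}\rho^2\le\varphi(\sigma_0)\le\sigma_0^2 .
\end{equation}
For $x,p\in K$ we have $\norm{Sx}\le\sqrt{2L}\,D\le\rho$ and $\sqrt\mu\,\norm{x-2p}\le\sqrt L\,(\norm{x-p}+\norm{p})\le\rho$. Thus all $2n$ arguments of $\varphi$ in $\psi$ lie in $[-\rho,\rho]$. Expanding the squares gives
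\[
q\tr x+\norm{Sx}^2+\mu\norm{x-2p}^2=x\tr F(x)+g(x,p).
\]
By \eqref{eq:square}, $\psi$ lies below this quantity by at most $2n\,4^{-J}\rho^2=8nLD^2\,4^{-J}\le\mu r^2$.
\end{proof}

\begin{lemma}\label{lem:polytope}
We have $H\le\bar t$ on $Q\times K$. The set $\Kt$ is a nonempty polytope, so the reduced AVI has a solution. Both $\Kt$ and Step~\ref{step:recover} have linear descriptions of the size stated in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
By \eqref{eq:psi} and $g\ge0$, the expression maximized in $H(a,y)$ is at most
\[
(y-x)\tr F(x)+\mu r^2+\Lambda\norm{R\tr p}_1\le\bar t .
\]
Hence $\Kt$ is nonempty. It is bounded because $H$ is continuous on the compact set $Q\times K$.

Collect $x$, $p$ and the auxiliary variables of the $2n$ copies of \eqref{eq:phi} in one vector $\zeta$. It ranges over a nonempty polytope $\{\zeta\mid C\zeta\le f\}$ with $O(m+nJ)$ variables and constraints, and
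\[
H(a,y)=c_0(y)+\max\{c(a,y)\tr\zeta\mid C\zeta\le f\}
\]
for explicit affine maps $c_0$ and $c$. By linear programming duality, $H(a,y)\le t$ if and only if
\[
\exists\,\lambda\ge0:\qquad C\tr\lambda=c(a,y),\qquad c_0(y)+f\tr\lambda\le t .
\]
Together with $a\in Q$, $Ay\le b$, $z=R\tr y$ and $t\le\bar t$, this is a linear system whose projection on $(a,z,t)$ is $\Kt$. A bounded projection of a polyhedron is a polytope.

For Step~\ref{step:recover}, duality gives
\begin{equation}\label{eq:dual}
-\min_{y\in K}y\tr F(x)=\min\{b\tr\nu\mid\nu\ge0,\ A\tr\nu=-F(x)\}.
\end{equation}
So each of the three terms of $\Psi$ is the minimum of an affine function under constraints that are linear in $(x,p)$ and the auxiliary variables. Minimizing over all variables at once is a linear program.
\end{proof}

\subsection{Error analysis}

The following lemma is the core of the argument. It holds for every matrix $R$.

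\begin{lemma}\label{lem:key}
Let $(a_*,z_*,t_*)$ and $(\xs,\ps)$ be produced by Steps~\ref{step:solve} and~\ref{step:recover}. There is a point $y_*\in K$ with $R\tr y_*=z_*$ such that
\begin{align}
\norm{R\tr\ps-z_*}_1&\le r,\label{eq:key1}\\
\gap(\xs)+2\mu\norm{\xs-\ps}^2&\le2\mu\norm{y_*-\ps}^2+2\mu r^2.\label{eq:key2}
\end{align}
\end{lemma}

\begin{proof}
Since $(a_*,z_*,t_*)\in\Kt$, there is $y_*\in K$ with $R\tr y_*=z_*$ and $H(a_*,y_*)\le t_*$. The map of the reduced AVI takes the value $(-z_*,0,1)$ at $(a_*,z_*,t_*)$. For $a\in Q$ and $y\in K$, the point $(a,R\tr y,H(a,y))$ lies in $\Kt$ by Lemma~\ref{lem:polytope}. Testing the reduced AVI at this point gives
\begin{equation}\label{eq:test}
a\tr z_*-H(a,y)\le a_*\tr z_*-t_*+\mu r^2\le a_*\tr z_*-H(a_*,y_*)+\mu r^2 .
\end{equation}
Consider the function
\[
\mathcal L(x,p;a,y)=\psi(x,p)-y\tr F(x)+a\tr(z_*-R\tr p).
\]
It is continuous, convex in $(x,p)\in K\times K$ and affine in $(a,y)\in Q\times K$. By the definitions of $\Psi$ and $H$,
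\[
\max_{a,y}\mathcal L=\Psi(x,p),\qquad \min_{x,p}\mathcal L=a\tr z_*-H(a,y).
\]
The minimax theorem and \eqref{eq:test} therefore give
\[
\Psi(\xs,\ps)=\max_{a,y}\bigl[a\tr z_*-H(a,y)\bigr]\le\min_{x,p}\mathcal L(x,p;a_*,y_*)+\mu r^2 .
\]
On the right take $x=y_*$, and use $a_*\in Q$ and the upper bound in \eqref{eq:psi}. On the left use the lower bound in \eqref{eq:psi}. We find that, for every $p\in K$,
\begin{equation}\label{eq:master}
\gap(\xs)+g(\xs,\ps)+\Lambda\norm{R\tr\ps-z_*}_1\le g(y_*,p)+\Lambda\norm{R\tr p-z_*}_1+2\mu r^2 .
\end{equation}
All three terms on the left are nonnegative. For $p=y_*$ the right side is $2\mu\norm{y_*}^2+2\mu r^2\le4\mu D^2=\Lambda r$, which proves \eqref{eq:key1}. For $p=\ps$ the $\ell_1$ terms cancel, and so do the terms $2\mu\norm{\ps}^2$. What remains is \eqref{eq:key2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The order of $k$ follows from $4/\epsilon\le s\le5/\epsilon$. The statements on $\Kt$ and Step~\ref{step:recover} are Lemma~\ref{lem:polytope}.

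By Lemma~\ref{lem:embed}, the event \eqref{eq:embed} has probability at least $1-\delta$. It does not involve $M$, $q$, $L$ or $\mu$. Suppose that it occurs. If $x_o\in K$ and $R\tr x_o=z_*$, then $\norm{R\tr(\ps-x_o)}\le r$ by \eqref{eq:key1}, and hence
\begin{equation}\label{eq:close}
\norm{\ps-x_o}\le r .
\end{equation}
This applies in particular to $x_o=y_*$. So \eqref{eq:key2} gives
\[
\gap(\xs)+2\mu\norm{\xs-\ps}^2\le4\mu r^2\le\epsilon\mu D^2,
\]
which proves the first claim. The same inequality shows that $\norm{\xs-\ps}\le\sqrt2\,r$. With \eqref{eq:close} we obtain $\norm{x_o-\xs}\le(1+\sqrt2)r\le\frac54\sqrt\epsilon\,D$, which is the second claim.
\end{proof}

\section{Some remarks about the algorithm}\label{sec:remarks}

\subsection{Solving the lower-dimensional AVI}

As in \cite[Section 5.1]{PK}, the reduced polytope is given as a projection, and a solver can work with the auxiliary variables. There is one difference. Here the data $(M,q)$ enter through $\Kt$, while $\Mt$ and $\qt$ are the same for all instances. Linear optimization over $\Kt$ is one linear program, larger than a linear program over $K$ by about the logarithmic factor $J$. What is reduced is the dimension of the nonmonotone part of the computation.

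\subsection{On the lower dimension}

The proof uses $R$ only through \eqref{eq:embed}, so any matrix with this property will do. In Lemma~\ref{lem:embed} we also have $w(U)\le w(K-K)/r=2\sqrt s\,w(K)/D$. Hence Theorem~\ref{thm:main} remains true, whatever the number of vertices, if \eqref{eq:k} is replaced by
\[
k\ge12\,s\,w(K)^2/D^2+6\ln(1/\delta)+4 .
\]
One may also take $V=\{\pm B'e_i\}$ before translating, so that $\eta=2n$ and $D=2B'$. The second claim of the theorem then gives distance $O(\sqrt\epsilon\,B')$ with $k=O(\epsilon^{-1}\ln(2+\epsilon n)+\ln(1/\delta))$. This contains the recovery rate $B'\sqrt{\ln n/k}$ of \cite{PK}.

\subsection{Enumeration in place of projection}

The quadratic error also gives a simple approximation scheme when $V$ is listed. It combines Maurey's net, used for games by Barman \cite{Barman}, with the idea of solving one convex problem per grid point, as in Vavasis \cite{Vavasis}.

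\begin{proposition}\label{prop:enum}
Given $V$, a point with gap at most $\epsilon\mu D^2$ can be found by solving $\exp(O(\kappa))$ convex quadratic programs of polynomial size.
\end{proposition}

\begin{proof}
Let $s=\lceil1/\epsilon\rceil$. For each $p\in V_s$, minimize $\gap(x)+\mu\norm{x-p}^2$ over $x\in K$. By \eqref{eq:dual} this is a quadratic program, and its quadratic part $x\tr(M+\mu I)x$ is convex. If $\bar x$ solves the AVI, Lemma~\ref{lem:maurey} gives $p\in V_s$ with $\norm{\bar x-p}^2\le\epsilon D^2$. The minimum for this $p$ is at most $\epsilon\mu D^2$. Return a minimizer of the program with the smallest value.
\end{proof}

Thus the exponent of $\eta$ is $O(1/\epsilon)$. The general scheme of \cite{BCCF} has exponent $O(\epsilon^{-2}\ln\eta)$. It measures the error against the range of the polynomials involved rather than against $\mu D^2$, so neither result contains the other.

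\section{Lower Bounds}\label{sec:lower}

A reduction with no restrictions could solve the AVI in advance and use no dimensions at all. We exclude this in two ways: by continuity, which gives an unconditional result, and by a limit on running time.

\subsection{Continuous reductions}

Let $\mathcal I=\{(M,q)\mid\norm{M}\le1,\ q\in\Real^n\}$ be the set of normalized instances.

\begin{definition}
Let $K$ be a polytope of diameter $D$. A \emph{continuous reduction} for $K$ of dimension $k$ and accuracy $\epsilon$ consists of the following.
\begin{enumerate}
\item Nonempty compact convex sets $\Kt_\theta\subseteq\Real^k$, continuous in $\theta\in\mathcal I$ for the Hausdorff metric, and maps $\widetilde F_\theta:\Real^k\to\Real^k$ with $\widetilde F_\theta(\xi)$ jointly continuous in $(\theta,\xi)$.
\item For each $\theta$ and each solution $\xi$ of $\VI(\Kt_\theta,\widetilde F_\theta)$, a nonempty connected set $X(\theta,\xi)\subseteq K$ of possible outputs. The set of triples $(\theta,\xi,x)$ with $x\in X(\theta,\xi)$ must be closed.
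\end{enumerate}
Every $x\in X(\theta,\xi)$ is required to have gap at most $\epsilon D^2$ for the instance $\theta$.
\end{definition}

The reduced problem and the recovery may be nonlinear, and they may take any amount of computation.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $\eta\ge2$ and $0<\epsilon\le1/32$. Let $k^*$ be the least integer such that every polytope in $\Real^n$ with at most $\eta$ vertices has a continuous reduction of accuracy $\epsilon$ and dimension at most $k^*$. Then, for an absolute constant $C$,
\[
\frac1{512}\min\Bigl\{n,\ \eta,\ \frac{\ln(2+\epsilon\eta)}\epsilon\Bigr\}\le k^*\le C\min\Bigl\{n,\ \eta,\ \frac{\ln(2+\epsilon\eta)}\epsilon\Bigr\}.
\]
\end{theorem}

Solutions of the reduced problem need not admit a continuous selection, so the Borsuk--Ulam theorem cannot be applied to them directly. We first prove a version for fixed points. Related statements for correspondences are proved by homological methods in \cite{SSST}. Below, $\Sph^k$ is the unit sphere in $\Real^{k+1}$.

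\begin{lemma}\label{lem:BU}
Let $T:\Sph^k\times\Real^j\to\Real^j$ be continuous and bounded, and let $\pi:\Real^j\to\Real^k$ be linear. Then there are $\omega\in\Sph^k$ and $u,u'\in\Real^j$ with
\[
T(\omega,u)=u,\qquad T(-\omega,u')=u',\qquad \pi u=\pi u' .
\]
\end{lemma}

\begin{proof}
Let $E=\Real^{j\times(k+1)}\times\Real^j$. For $\omega\in\Sph^k$ and $\zeta=(Y,c)\in E$, put $u=Y\omega+c$, $u'=Y\omega-c$ and
\[
\mathcal T(\omega,\zeta)=\tfrac12\Bigl(\bigl(T(\omega,u)+T(-\omega,u')\bigr)\omega\tr,\ \ T(\omega,u)-T(-\omega,u')\Bigr)\in E .
\]
Replacing $(\omega,\zeta)$ by $(-\omega,-\zeta)$ exchanges $u$ and $u'$, so $\mathcal T$ is odd. It is also continuous and bounded.

Let $\mathcal B$ be the product of the closed unit ball of $\Real^{k+1}$ and a closed ball about $0$ in $E$ of radius greater than $\sup\norm{\mathcal T}$. The map
\[
(\lambda\omega,\zeta)\mapsto\bigl(\zeta-\lambda\mathcal T(\omega,\zeta),\ \pi c\bigr)\in E\times\Real^k\qquad(0\le\lambda\le1)
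\]
is well defined, continuous and odd on $\mathcal B$. The boundary of $\mathcal B$ is a centrally symmetric sphere of dimension $k+\dim E$. By the Borsuk--Ulam theorem, the map has a zero on this boundary.

At this zero $\norm{\zeta}\le\sup\norm{\mathcal T}$, so $\zeta$ is interior to its ball and we must have $\lambda=1$. Then $Y\omega$ and $c$ are half the sum and half the difference of $T(\omega,u)$ and $T(-\omega,u')$. This gives the two fixed point equations. Finally, $\pi u-\pi u'=2\pi c=0$.
\end{proof}

\begin{lemma}\label{lem:obstruction}
Let $K=-K$ have diameter $D$, and let $h(v)=\max_{x\in K}v\tr x$. Suppose that $v:\Sph^k\to\Sph^{n-1}$ is continuous and odd, and that $h(v(\omega))^2>4\epsilon D^2$ for all $\omega$. Then $K$ has no continuous reduction of dimension $k$ and accuracy $\epsilon$.
\end{lemma}

\begin{proof}
Suppose that it has one. Write $v=v(\omega)$ and $h=h(v)$, and consider the instances
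\[
\theta(\omega,\sigma)=(-vv\tr,\ -\sigma hv),\qquad\omega\in\Sph^k,\quad\sigma\in[0,2].
\]
For $x\in K$ put $\tau=v\tr x/h\in[-1,1]$. Then $F(x)=-h(\tau+\sigma)v$. Testing with a point $y\in K$ such that $v\tr y=h$ gives
\[
\gap(x)\ge h^2(\tau+\sigma)(1-\tau).
\]
The right side is at least $h^2/4>\epsilon D^2$ if $\tau=1/2$, and also if $\sigma=2$ and $\tau\le1/2$. Hence
\begin{equation}\label{eq:split}
\text{no output has }\tau=\tfrac12,\quad\text{and for $\sigma=2$ every output has }\tau>\tfrac12 .
\end{equation}

Let $\Phi(\omega,\sigma,\xi)=\Pi_{\Kt_\theta}(\xi-\widetilde F_\theta(\xi))$, where $\theta=\theta(\omega,\sigma)$. This map is continuous. It is bounded because $(\omega,\sigma)$ ranges over a compact set. The solutions of the reduced problems form the closed set $Z=\{(\omega,\sigma,\xi)\mid\Phi(\omega,\sigma,\xi)=\xi\}$.

Let $Z^+$ be the set of points of $Z$ at which some output has $\tau\ge1/2$, and define $Z^-$ likewise with $\tau\le1/2$. These sets cover $Z$. They are closed, since $X$ has a closed graph and $K$ is compact. They are disjoint by \eqref{eq:split}, since the values of $X$ are connected. So there is a continuous function $\chi$ on $\Sph^k\times[0,2]\times\Real^k$ that equals $1$ on $Z^+$ and $-1$ on $Z^-$.

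For $(\sigma,\xi)\in\Real\times\Real^k$, put $\bar\sigma=\Pi_{[0,2]}(\sigma)$ and
\[
T(\omega,(\sigma,\xi))=\Bigl(\Pi_{[0,2]}\bigl(\bar\sigma-\chi(\omega,\bar\sigma,\xi)\bigr),\ \Phi(\omega,\bar\sigma,\xi)\Bigr).
\]
This map is continuous and bounded. At a fixed point of $T(\omega,\cdot)$ we have $\sigma\in[0,2]$ and $(\omega,\sigma,\xi)\in Z$, so $\chi=\pm1$. If $\chi=-1$, the first coordinate forces $\sigma=2$, contrary to \eqref{eq:split}. Hence $\chi=1$, and the first coordinate forces $\sigma=0$.

Apply Lemma~\ref{lem:BU} with $\pi(\sigma,\xi)=\xi$. We obtain $\omega$ and $\xi$ such that $(\omega,0,\xi)$ and $(-\omega,0,\xi)$ both lie in $Z^+$. But $\theta(\omega,0)=\theta(-\omega,0)$, so the two points have the same outputs. Any such output $x$ satisfies both $v\tr x>h/2$ and $-v\tr x>h/2$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Upper bound.} Writing the AVI in coordinates on the affine hull of $K$ is an exact continuous reduction of dimension at most $\min\{n,\eta-1\}$.

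For the bound $O(\kappa)$, run Algorithm B with $L=\mu=1$, $\delta=1/2$ and a fixed matrix $R$ satisfying \eqref{eq:embed}. The matrix $S$ is continuous in $M$. Hence $\psi$, $H$, $\bar t$ and $\Psi$ are jointly continuous in the data and their arguments. The set $\Kt$ is the image of the fixed compact set $Q\times K\times[0,1]$ under
\[
(a,y,\lambda)\mapsto\bigl(a,\ R\tr y,\ (1-\lambda)H(a,y)+\lambda\bar t\,\bigr),
\]
so it is Hausdorff continuous in the data. The minimizers of the convex function $\Psi$ on the fixed compact set $K\times K$ form a nonempty convex set with a closed graph, and the same holds for their $x$-components. By Theorem~\ref{thm:main}, this is a continuous reduction of accuracy $\epsilon$ and dimension $O(\kappa)$.

\emph{Lower bound.} Put
\[
\ell=\min\bigl\{\lfloor1/(32\epsilon)\rfloor,\ \lfloor\eta/2\rfloor,\ n\bigr\},\qquad d=\min\bigl\{\lfloor n/\ell\rfloor,\ \lfloor\log_2(\eta/\ell)\rfloor\bigr\},\qquad N=\ell d .
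\]
Both $\ell$ and $d$ are at least $1$, and $N\le n$. In $\Real^N\subseteq\Real^n$ consider
\[
K=\Bigl\{(x_1,\dots,x_\ell)\in(\Real^d)^\ell\ \Bigm|\ \sum_i\norm{x_i}_\infty\le1/\sqrt d\Bigr\}.
\]
This is the convex hull of $\ell$ mutually orthogonal cubes. It is symmetric, it has $\ell2^d\le\eta$ vertices, and $D=2$. Its support function satisfies
\[
h(v)=\max_i\norm{v_i}_1/\sqrt d\ge\norm{v}_1/(\ell\sqrt d).
\]

Let $k<N/2$. For $\omega\in\Sph^k$, let $P_\omega$ be the polynomial of degree at most $k$ with coefficient vector $\omega$. It has at most $k$ zeros. So the $(N-k)$th largest of $|P_\omega(1)|,\dots,|P_\omega(N)|$ is positive; call it $\lambda(\omega)$. The function $\lambda$ is continuous and even. Define $u(\omega)\in\Real^N$ by
\[
u_j(\omega)=\Pi_{[-1,1]}\bigl(P_\omega(j)/\lambda(\omega)\bigr),
\]
and let $v=u/\norm{u}$. Then $v$ is continuous and odd. We have $\norm{u}_1\ge N-k>N/2$ and $\norm{u}^2\le\norm{u}_1$. Therefore $\norm{v}_1^2\ge\norm{u}_1>N/2$, and
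\[
h(v)^2>\frac{N}{2\ell^2d}=\frac1{2\ell}\ge16\epsilon=4\epsilon D^2 .
\]
By Lemma~\ref{lem:obstruction}, no dimension $k<N/2$ is possible. Thus $k^*\ge N/2$.

It remains to estimate $N$. If $d=\lfloor n/\ell\rfloor$, which includes the case $\ell=n$, then $N\ge n/2$. If $\ell=\lfloor\eta/2\rfloor$, then $N\ge\eta/3$. Otherwise $\ell=\lfloor1/(32\epsilon)\rfloor\ge1/(64\epsilon)$ and $d\ge\frac12\log_2(\eta/\ell)$. In this case $\eta/\ell\ge\max\{2,32\epsilon\eta\}$, so $(\eta/\ell)^2\ge2+\epsilon\eta$ and $N\ge\kappa/256$.
\end{proof}

\subsection{Polynomial-time reductions}

Each instance in Lemma~\ref{lem:obstruction} is easy on its own. The obstruction lies in treating the whole family continuously. For discontinuous reductions we have a conditional bound.

For a rational $\gamma\in(0,1)$, let $\mathrm{CUBE}_\gamma$ be the problem of finding a point with gap at most $\gamma N$ for an AVI on $[-1,1]^N$ with $\norm{M}\le1$ and $\norm{q}\le\sqrt N$. Golowich \cite[Lemma 2.2]{Gol} shows that, for some constant $\gamma$, this requires time $2^{N/\mathrm{polylog}\,N}$. (His instances take this form after division by $3$.) He assumes the exponential time hypothesis for PPAD and the PCP conjecture for PPAD \cite{BPR}; a proof of the latter has been announced in \cite{OAI}. The following embedding uses the partition into blocks familiar from \cite{BPR}.

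\begin{proposition}\label{prop:cube}
Fix $\gamma$, and let $N=\ell d$ with $d$ a perfect square. Then $\mathrm{CUBE}_\gamma$ in dimension $N$ reduces in polynomial time to finding a point with gap at most $\epsilon\norm{M'}D^2$ for an AVI with matrix $M'$ over a polytope with $O(N)$ facets, $\eta=\ell2^d$ vertices and diameter $D$. Here $\epsilon=\Theta_\gamma(1/\ell)$, and so $\kappa=\Theta_\gamma(N)$.
\end{proposition}

\begin{proof}
Scale the cube and $q$ by $1/(\ell\sqrt d)$, and call the new cube $\mathcal C$. Its radius is $\varrho=1/\sqrt\ell$, we have $\norm{q}\le\varrho$, and the target gap is $\gamma/\ell$. Let
\[
K'=\Bigl\{(t,x)\in\Real^\ell\times(\Real^d)^\ell\ \Bigm|\ \sum_it_i=1,\ \ \norm{x_i}_\infty\le t_i/\sqrt d\ \ \forall i\Bigr\}.
\]
This polytope has $\ell2^d$ vertices and diameter $2$. Put $\beta=1+8/\gamma$ and $\epsilon=\gamma/(8\beta\ell)$. Use the map $(t,x)\mapsto(\beta t,F(x))$, whose matrix $M'$ has norm $\beta$.

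Suppose that $(t,x)$ has gap at most $4\epsilon\beta=\gamma/(2\ell)$, and let $\sigma=\norm{t-\mathbf 1/\ell}$. Testing with $(\mathbf 1/\ell,y)$ gives
\[
\beta\sigma^2+(x-y)\tr F(x)\le\gamma/(2\ell)\qquad\forall y\in\mathcal C .
\]
Let $x'=\Pi_{\mathcal C}(x)$. Each coordinate in block $i$ moves by at most $|t_i-1/\ell|/\sqrt d$, so $\norm{x'-x}\le\sigma$. Therefore
\[
(x'-y)\tr F(x')-(x-y)\tr F(x)=(x'-y)\tr M(x'-x)+(x'-x)\tr F(x)\le4\varrho\sigma+\sigma^2 .
\]
The gap of $x'$ on $\mathcal C$ is thus at most
\[
\frac\gamma{2\ell}+4\varrho\sigma-(\beta-1)\sigma^2\le\frac\gamma{2\ell}+\frac{4\varrho^2}{\beta-1}=\frac\gamma\ell .\qedhere
\]
\end{proof}

Now consider a polynomial-time reduction of these instances to a $k$-dimensional AVI whose polytope is given as the projection of a linear system. Suppose that, like Algorithm B, it accepts inexact solutions: recovery succeeds from any point whose reduced gap is at most $N^{-c}\norm{\Mt}\operatorname{diam}(\Kt)^2$, for some constant $c$.

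Such a point can be found as in Proposition~\ref{prop:enum}, with $V_s$ replaced by a grid of $N^{O(k)}$ points in the bounding box of $\Kt$. This solves $\mathrm{CUBE}_\gamma$ in time $N^{O(k+1)}$. Under the hypotheses above, the reduction must therefore have worst-case dimension at least $\kappa/\mathrm{polylog}\,\kappa$. For randomized reductions the same conclusion holds if the hypotheses are assumed for randomized algorithms.

\section{Conclusions}\label{sec:conc}

An arbitrary AVI over a polytope with $\eta$ vertices can be solved to relative error $\epsilon$ through one AVI of dimension $O(\epsilon^{-1}\ln(2+\epsilon\eta))$ and one linear program. The error does not depend on the ambient dimension or on $q$. Together with the trivial bounds $n$ and $\eta$, this gives the optimal worst-case dimension of continuous reductions up to a constant factor. The results are theoretical. We have not optimized the constants or run numerical experiments, and the practical speed of the method remains to be studied.

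\end{document}
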